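# Theory of Mind and the Limits of Associative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte, Robalino and Robson show that persistent novelty favors players who learn their opponents' preferences over players who memorize games. This paper asks whether the advantage survives against *associative* learners, who generalize across games by any notion of similarity that does not itself depend on the opponents' preferences. We consider $I$-stage games with $A$ moves at each node, independent random preferences, and about $t^{1/\alpha}$ outcomes at date $t$. For every non-integer $\alpha>1$ we find the best limiting accuracy with which such a learner can forecast her payoffs. The critical exponent for perfect forecasts is $A^{I-1}$, the same as for memorizing subgames, whereas theory of mind succeeds whenever $\alpha>2$. For three broad classes of associative decision rules, limiting payoffs fall to those of random play as $I$ grows with $\alpha$ fixed.

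## 1. Introduction

A player with *theory of mind* (*ToM*) predicts what others will do by working out what they want. An associative learner predicts it by recalling what happened in similar situations. Why would evolution supply the first ability to an animal that already had the second?

Monte, Robalino and Robson (2012), henceforth MRR, point to novelty. They build games at random from a pool of outcomes that has about $t^{1/\alpha}$ members at date $t$. A *ToM* player need only learn how others rank pairs of outcomes, and she keeps up if $\alpha>2$. Her naive rival must have met the present game before, which requires a much larger $\alpha$.

That rival, however, lacks two things. She has no model of other minds, and she cannot generalize. The comparison does not say which lack is responsible for her failure. The distinction matters, because the usual alternative to mind reading in comparative psychology is flexible generalization from observed behavior. MRR themselves observe that memorizing subgames removes the advantage of *ToM* in two-stage games. A well-chosen notion of similarity might conceivably remove it in all games.

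We show that it cannot, provided preferences are independent across players and outcomes. We let evolution choose the learner's similarity function with full knowledge of the game tree, the rate of novelty and the distribution of preferences. Only the realized preferences of the opponents are withheld.

The first result gives the exact frontier for forecasting. It is a step function of $\alpha$, governed by a branching process that grows by the factor
$$\mu=\frac{2A}{A+1}$$
with each stage of the game. Suppose there are two moves at each node and $2<\alpha<3$. The best associative learner explains 86% of the variance of her payoff from a move in three-stage games, 47% in five-stage games and 7% in ten-stage games. *ToM* explains all of it.

A poor forecaster might still rank her moves correctly, so choices need a separate argument. We treat three classes of learners. Roughly, the first adds up evidence across past episodes, the second judges similarity only by shared outcomes and her own ranking, and the third responds smoothly to bounded scores. In each class the gain over random play vanishes exponentially in the number of stages. In deep games, then, the advantage of *ToM* over the best of these learners approaches the entire value of complete information.

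The reason is as follows. With high probability no past game shares more than $\alpha$ outcomes with the present one. A learner who adds up lessons from past games therefore adds up terms that each involve few of the present outcomes. Backward induction instead passes each player's choice to the preceding player, and every such step multiplies the number of outcomes that interact by about $\mu$. The *ToM* player also learns about only two outcomes at a time, but she composes what she has learned in the way the game itself does.

## 2. The Model

### *2.1. The Environment*

Players $1,\dots,I$ move once each, in that order, in a game of perfect information. There are $A\ge2$ moves at each node and $T=A^I$ terminal nodes, or *leaves*. Write $h=I-1\ge1$.

Outcomes are positive integers, and the pool at date $t$ is $Z_t=\{1,\dots,n_t\}$. The game $\Gamma_t$ assigns a uniform draw from $Z_t$ to each leaf, independently across leaves and dates. Player $i$ obtains utility $u^i(z)$ from outcome $z$.

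**A1:** *The numbers $u^i(z)$ are independent and uniform on $[0,1]$. They are drawn once, independently of the games.*

**A2:** *For some $\alpha\ge1$, each outcome $n$ outside a finite initial pool arrives at date $\lfloor n^\alpha\rfloor$. Hence $t/n_t^\alpha\to1$.*

The games and A2 follow MRR, who hold preferences fixed. Some uncertainty about preferences is needed here, since otherwise they could be built into the similarity function.

### *2.2. Strategies and Histories*

We study player 1, who knows $u^1$. Players $2,\dots,I$ follow backward induction, and their choices at all nodes are observed at the end of each period. One may think of large populations in which a few individuals reach every node. Section 4 considers opponents who are still learning.

Let $V_a(\Gamma)$ be player 1's utility from move $a$ in game $\Gamma$. Let $\pi_t$ be her expected payoff at date $t$, averaging over preferences as well as games. Each $V_a(\Gamma_t)$ is uniform on $[0,1]$, and these variables are independent when the leaves carry distinct outcomes. Random play thus earns $1/2$, and complete information earns $A/(A+1)$ in the limit.

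### *2.3. Cognitive Types*

The *ToM* type records that $i$ prefers $z$ to $z'$ whenever $i$ takes a move leading to $z$ in place of one leading to $z'$. If her records cover all pairs of outcomes in $\Gamma_t$ for all later players, she solves the game by backward induction. The following is MRR's benchmark in the present setting.

**Lemma 1:** *Assume (A1–2) and $\alpha>2$. With probability tending to one, the ToM type computes every $V_a(\Gamma_t)$ exactly. Hence $\pi_t\to A/(A+1)$.*

An **associative type of breadth $r\ge1$** gives move $a$ the score
$$U_{t,a}(\Gamma)=\sum_{D} w_{t,a,D}\cdot s_{t,a,D}(\Gamma).\tag{1}$$
Here $D$ ranges over sets of at most $r$ past dates, including the empty set. The *cues* $s_{t,a,D}(\Gamma)$ and *strengths* $w_{t,a,D}$ are vectors whose dimension is bounded in $t$. The cues are arbitrary functions of $\Gamma$, and may depend on $u^1$ and on $\Gamma_1,\dots,\Gamma_{t-1}$. The strengths may depend on the whole past, and even on everyone's utilities, but not on $\Gamma_t$.

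The usual case is $r=1$. A cue then measures similarity to one past game, and its strength is the lesson attached to that game. A larger $r$ lets several episodes be considered jointly.

A type is *greedy* if she takes the move with the highest score, with ties going to the lowest-numbered move. For the results on choice we distinguish three classes.

- She is **episodic** if $w_{t,a,D}$ depends on the opponents' utilities only through those of the outcomes in the games of $D$. Her cues are unrestricted.
- She is **neutral** if $s_{t,a,D}(\Gamma)$ depends on $\Gamma$ only through her own weak ranking of the leaves of $\Gamma$ and of the games of $D$, taken together. This ranking shows, in particular, which outcomes the games share and where. Her strengths are unrestricted.
- She is **$\lambda$-smooth** if her scores always lie in $[0,1]$ and she draws her move from a distribution $\sigma(U_{t,1},\dots,U_{t,A})$, where $\|\sigma(y)-\sigma(y')\|_1\le\lambda\|y-y'\|_2$. Her cues and strengths are otherwise unrestricted.

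Play in a period takes finitely many values. Any sum of terms, each an arbitrary function of the present game and of play in at most $r$ past periods, is therefore episodic. This covers memorization of games or subgames, case-based decisions with any similarity function, nearest-neighbor rules, and averages over fixed analogy classes. It also covers the Rescorla–Wagner rule and kernel ridge regression with any fixed features, when these are trained on the observed payoffs of all moves.

Kernel perceptrons and support vector machines compute their strengths nonlinearly. They are associative, and they are neutral when the kernel depends only on the pattern of shared outcomes.

## 3. Results

First read the scores as forecasts. Since $V_a(\Gamma_t)$ has variance $1/12$, the share of variance explained is
$$R_t=1-\frac{12}{A}\sum_a \mathbb E\big[U_{t,a}(\Gamma_t)-V_a(\Gamma_t)\big]^2 .$$
Define the polynomials
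$$\varphi(q)=Aq\int_0^1\big(qx+(1-q)x^2\big)^{A-1}dx,$$
$$\psi(q)=A\int_0^1\!\!\int_0^1\big(q\min\{x,y\}+(1-q)xy\big)^{A-1}dx\,dy.$$
Put $q_0=\rho$ and $q_{\nu+1}=\varphi(q_\nu)$, and let
$$p_h(\rho)=q_h+(1-\rho)\prod_{\nu=0}^{h-1}\psi(q_\nu).\tag{2}$$
Let $F_h(k)$ be the sum of the coefficients of $\rho^0,\dots,\rho^k$ in $p_h$. The Appendix, which contains all proofs, shows that $F_h$ is a distribution function. The term $q_h$ is the generating function of generation $h$ in a branching process with mean offspring $\mu$.

**Theorem 1:** *Assume (A1–2).*

*A) Every associative type of breadth $r$ has $\limsup_t R_t\le F_h(\lfloor r\alpha\rfloor)$.*

*B) Some episodic type of breadth one, whose strengths use only observed play, has $R_t\to F_h(\lceil\alpha\rceil-1)$. Thus, for non-integer $\alpha$, the best limiting accuracy at breadth one is exactly $F_h(\lfloor\alpha\rfloor)$.*

*C) $F_h(k)=1$ if and only if $k\ge A^{I-1}$. For every integer $k\geq 0$,*
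$$1-\frac{\mu^h}{k+1}\le F_h(k)\le\frac{e\,(k+1)}{\mu^h}.$$

A subgame that follows player 1's move has $A^{I-1}$ leaves, so $A^{I-1}$ is also the critical exponent for memorizing subgames. At breadth one, no notion of similarity lowers the exponent needed for perfect forecasts. Similarity does help with approximate forecasts, for which the necessary and sufficient order of $\alpha$ is $\mu^{I-1}$. That is still exponential in the number of stages.

For $A=2$ we have $\varphi(q)=(2q+q^2)/3$ and $\psi(q)=(3+q)/6$. The best limiting accuracies at breadth one are as follows.

| Stages $I$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Associative, $2<\alpha<3$ | 1 | .86 | .66 | .47 | .32 | .15 | .07 |
| Associative, $3<\alpha<4$ | 1 | .97 | .84 | .66 | .48 | .24 | .11 |
| *ToM*, $\alpha>2$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 |

### *3.1. Choices and Fitness*

A greedy type uses only the order of her scores, and Theorem 1 places no bound on how informative that order is. The next result bounds payoffs directly.

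**Theorem 2:** *Assume (A1–2), and consider associative types of breadth $r$.*

*A) Every greedy type that is episodic or neutral has*
$$\limsup_t\pi_t\le\frac12+4A^2\left(\frac{r^2\alpha^2}{\mu^{h}}\right)^{1/4}.$$

*B) Every $\lambda$-smooth type has*
$$\limsup_t\pi_t\le\frac12+A(1+\lambda)\left(\frac{r\alpha}{\mu^{h}}\right)^{1/4}.$$

*C) Some greedy episodic type of breadth one, using only observed play, has*
$$\liminf_t\pi_t\ge\frac{A}{A+1}-\left(\frac{A\mu^h}{3\alpha}\right)^{1/2}.$$

These learners therefore have a strategic horizon that is logarithmic in $\alpha$. At breadth one they can play nearly optimally when $h$ is well below $\log_\mu\alpha$. They play little better than chance when $h$ is well above $2\log_\mu\alpha$. At a fixed rate of novelty, keeping any fixed gain over chance requires a breadth that grows exponentially with $I$.

For the evolutionary comparison, fix $A$, $r$, $\lambda$ and $\alpha>2$. Charge the *ToM* type any cost per period below $A/(A+1)-1/2$, which is the value of complete information. For all large $I$, her limiting net payoff exceeds that of every type in parts A and B, even if those types are designed for that particular $I$.

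The constants in Theorem 2 make it informative only for deep games. A strict advantage appears much sooner.

**Theorem 3:** *Assume (A1–2). There is $\delta>0$, depending only on $A$ and $I$, with the following property. If $r\lfloor\alpha\rfloor<2^{\lfloor I/2\rfloor}$, every greedy episodic or neutral type of breadth $r$ has*
$$\limsup_t\pi_t\le \frac{A}{A+1}-\delta.$$

With four stages and $2<\alpha<4$, for example, *ToM* strictly outperforms all such types of breadth one.

## 4. Extensions

Could association fill a single gap in an otherwise complete theory of mind? Call player $j$ the *only stranger* if cues and episodic strengths may depend freely on the utilities of everyone except $j$.

**Theorem 4:** *Assume (A1–2), let $j\in\{2,\dots,I\}$ be the only stranger, and put $\Lambda=\mu^{j-2}/2$. Every associative type of breadth $r$ has $\limsup_tR_t\le e(r\alpha+1)/\Lambda$. The bounds of Theorem 2 for greedy episodic types and for smooth types hold with $\Lambda$ in place of $\mu^h$.*

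One unknown mind late in a deep game is thus enough. The case $j=I$ is notable, because the last mover has no strategic problem of her own and her choices are easy to learn. What a score of the form (1) cannot do is carry those choices up through the rest of the tree.

In MRR the later players are themselves *ToM* learners, and only nodes that are reached are observed. For $\alpha>2$, their Theorem 2 implies that later play agrees with backward induction with probability tending to one. Our upper bounds then still apply, since the strengths were already allowed to depend on all utilities and all past games. One qualification is needed. Actual play in one period now reflects earlier periods, so a rule that adds up observed payoffs need no longer be episodic. The neutral and smooth classes are unaffected.

Two questions remain open. Theorem 2 locates the horizon of greedy types only within a factor of two. Also, a greedy type that is neither episodic nor neutral is covered by Theorem 1 but not by our payoff bounds. Kamath, Montasser and Srebro (2020) explain that strong bounds for unrestricted linear classifiers are tied to hard problems in circuit complexity.

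## 5. Association and *ToM* in Economics and Other Literatures

The closest work is MRR and its developments in Robalino and Robson (2016) and Kimbrough, Robalino and Robson (2017). These papers establish an advantage for preference learning over adaptation through repeated exposure to particular games. Generalization across situations is studied by Gilboa and Schmeidler (1995), Jehiel (2005) and Steiner and Stewart (2008). Our bounds apply to all similarity functions at once, subject for choices to the conditions above. Learners who revise their notion of similarity in the light of others' behavior, as in Mengel (2012), need not be associative in our sense.

In psychology, Povinelli and Vonk (2003) argue that apparent mind reading can be explained by abstraction from behavior. Whiten (1996) proposes that attributed mental states are intervening variables, valuable because they replace many separate links between situations and responses. Our results measure that value against learners in the tradition of Rescorla and Wagner (1972).

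Several of our tools are borrowed. The dimension argument in Proposition 2 is of a kind standard for kernel methods (Kamath, Montasser and Srebro, 2020), and Ghorbani et al. (2021) found stepwise learning curves for kernel regression. The use of parity against scores of low order is due to Minsky and Papert (1969). Noise sensitivity comes from Benjamini, Kalai and Schramm (1999), and branching processes are known to describe the spectra of iterated Boolean functions (Garban and Steif, 2014). Koehler and Mossel (2021) show that low-degree and kernel methods fail in a different recursive problem on trees. The rate in Theorem 2A uses the recent proof of the asymptotic Gotsman–Linial conjecture (OpenAI, 2026). Convergence to chance needs only Kane (2014).

Arieli and Babichenko (2016) study equilibrium outcomes of random two-player trees. Larsson and Babichenko (2019) show that certain random win–lose games are fragile under adversarial changes of payoffs. We need instead the response of backward induction to random changes of preferences, which is given by (2).

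## 6. Conclusions

In MRR, adding stages leaves the critical exponent of *ToM* unchanged and hurts the naive player by enlarging the set of games. The present results show that, with independent preferences, the harm is not peculiar to memorization. It extends to every associative forecaster of bounded breadth and to three broad classes of decision rules. Novelty limits how much any past game has in common with the present one, while depth increases how many outcomes must be considered together. Environments with both features reward a player who learns separately about each of the others and then composes what she has learned.

## 7. Appendix

Throughout, $n=n_t$. Limits are taken as $t\to\infty$ with the other parameters fixed. For $\varepsilon\in(0,1/2)$, call a past date *recent* if its pool has at least $(1-\varepsilon)n$ outcomes. By A2, for large $t$ there are at least $c_\varepsilon n^\alpha$ recent dates, where $c_\varepsilon>0$.

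### 7.1. Proof of Lemma 1

Condition on the utilities. Call an outcome *low* if all its utilities are below $\varepsilon$. Almost surely, for large $t$, low outcomes make up at least a fraction $\varepsilon^I/2$ of every recent pool.

Take distinct $z,z'\le(1-\varepsilon)n$ whose utilities all exceed $\varepsilon$, and a node of a player $i\geq 2$. With probability at least $n^{-2}(\varepsilon^I/2)^T$, a recent game places $z$ and $z'$ below different moves at this node and low outcomes at all other leaves. Those moves then lead to $z$ and $z'$, and $i$ is seen to take one of them. The pair therefore remains unrecorded with probability at most $\exp(-c'n^{\alpha-2})$, for some $c'>0$. This tends to zero.

The probability that $\Gamma_t$ contains an outcome not of this kind is at most $T(I+1)\varepsilon+o(1)$. Let $\varepsilon\to0$. ∎

### 7.2. Auxiliary Results

Split the utilities of $z$ into the part $\eta(z)$ available to the cues and the hidden part $\xi(z)$. In the *standard case*, $\eta=u^1$ and we put $\Lambda=\mu^h$. In the *stranger case* of Theorem 4, $\xi=u^j$ and $\Lambda=\mu^{j-2}/2$. Let $\mathcal F_t$ be generated by $\eta(\cdot)$ and the past games.

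In the *reference game*, the leaves $\ell$ carry independent uniform utility vectors $(\eta_\ell,\xi_\ell)$. Let $\Phi_a(\eta,\xi)$ be player 1's utility from move $a$, minus $1/2$. Fix $a$, write $\Phi=\Phi_a$, and let $L$ be the set of leaves following $a$. For $S\subseteq L$ put
$$\Phi_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[\Phi\mid\eta,\xi_{S'}].\tag{3}$$
This is the Hoeffding decomposition (O'Donnell, 2014, Section 8.3). The terms are bounded and sum to $\Phi$. Each $\Phi_S$ depends on $\xi$ only through $\xi_S$, and it integrates to zero in each $\xi_\ell$ with $\ell\in S$. In particular the terms are orthogonal.

Define
$$p(\rho)=12\sum_S\rho^{|S|}\,\mathbb E\Phi_S^2,\qquad F(k)=12\sum_{|S|\le k}\mathbb E\Phi_S^2 .$$
As $\mathbb E\Phi^2=1/12$, $F$ is a distribution function with generating function $p$.

Obtain $\xi'$ from $\xi$ by keeping each $\xi_\ell$ independently with probability $\rho$ and redrawing it otherwise. Then
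$$p(\rho)=12\,\mathbb E[\Phi(\eta,\xi)\Phi(\eta,\xi')]=\mathbb P\{a\text{ leads to the same leaf under }\xi\text{ and }\xi'\}.\tag{4}$$
The first equality follows from the properties of (3). The second holds because the leaves reached are independent of player 1's utilities.

**Proposition 1:** *In the standard case $p=p_h$, so $F=F_h$. In both cases, for integers $m\ge2$ and $k\ge0$,*
$$p(1-1/m)\le m/\Lambda,\qquad F(k)\le e(k+1)/\Lambda.$$

Give functions on $Z_t^T$ the inner product of the uniform distribution, and let $f_a=V_a-1/2$.

**Proposition 2:** *Let $\Pi_t$ be the orthogonal projection onto an $\mathcal F_t$-measurable space of functions of dimension $O(n^\beta)$. Then*
$$\limsup_t 12\,\mathbb E\|\Pi_tf_a\|^2\le F(\lfloor\beta\rfloor).$$

Given arrays $\eta,\xi^0,\xi^1$ indexed by the leaves, and $x\in\{0,1\}^T$, write
$$g_a(x)=\Phi_a\big(\eta,(\xi_\ell^{x_\ell})_\ell\big).$$

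**Proposition 3:** *Consider a greedy type of breadth $r$ that is episodic (in either case) or neutral (in the standard case). Put $k=r\lfloor\alpha\rfloor$. For each $t$ there are random arrays $\eta,\xi^0,\xi^1$ and random polynomials $Q_1,\dots,Q_A$ of degree at most $k$ on $\{0,1\}^T$ with two properties.*

*i) The law of the arrays converges in total variation to that of independent uniform arrays.*

*ii) If $x$ is uniform and independent of the arrays and polynomials, and $c(x)$ is the first maximizer of $Q_a(x)$, then*
$$\pi_t=\tfrac12+\mathbb E\,g_{c(x)}(x)+o(1).$$

We also use the following result (OpenAI, 2026).

**Sensitivity Bound:** *Let $1\le k\le m$, and let $Q$ be a real polynomial of degree at most $k$ on $\{0,1\}^m$. At a uniform point, the expected number of coordinates whose reversal changes $\mathbf 1\{Q\ge0\}$ is at most $8k\sqrt m$.*

Now let $Q$ have degree at most $k$ on $\{0,1\}^T$. Let $x$ be uniform, and let $y$ reverse each bit of $x$ independently with probability $1/m$. Then
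$$\mathbb P\big\{\mathbf 1\{Q(x)\ge0\}\ne\mathbf 1\{Q(y)\ge0\}\big\}\le 8k/\sqrt m.\tag{5}$$
This follows by the reduction of Peres (2004) and Diakonikolas et al. (2014). Assign the coordinates independently and uniformly to $m$ blocks. Starting from a uniform point, let $m$ new bits specify which blocks are reversed. In these bits $Q$ has degree at most $k$. A uniform setting of the new bits and a uniformly chosen neighbor of it give a pair distributed as $(x,y)$.

### 7.3. Proofs of the Theorems

#### *7.3.1. Proof of Theorem 1*

**Part A.** The function $U_{t,a}-1/2$ lies in the span of the constants and the coordinates of the cues. This space is $\mathcal F_t$-measurable and has dimension $O(t^r)=O(n^{r\alpha})$. Since $\Gamma_t$ is uniform and independent of the utilities and the past,
$$\mathbb E[U_{t,a}(\Gamma_t)-V_a(\Gamma_t)]^2\ge\mathbb E\|f_a-\Pi_tf_a\|^2=\tfrac1{12}-\mathbb E\|\Pi_tf_a\|^2.$$
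Apply Propositions 1 and 2.

**Part B.** Put $k=\lceil\alpha\rceil-1$ and $N=\lceil\log (n+1)\rceil$, and write $\Gamma_t=(z_\ell)$. For $S\subseteq L$ with $|S|\le k$, say that a past game *matches on $S$* if it carries $z_\ell$ at each $\ell\in S$. Among the last $N$ such games, let $\hat m_{S,\ell}$ be the fraction in which $a$ led to leaf $\ell$. Set it to zero if there are fewer than $N$ matches. Define
$$U_{t,a}=\frac12+\sum_{\ell\in L}\Big(u^1(z_\ell)-\frac12\Big)\sum_{|S|\le k}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\hat m_{S',\ell}.$$
This type is episodic of breadth one. The strength for a date is the indicator vector of the leaf reached at that date, and its coefficients depend only on the games and $u^1$.

Suppose all $z_\ell\le(1-\varepsilon)n$. Each recent game matches on $S$ independently with probability at least $n^{-k}$. Since $\alpha>k$, there are $N$ recent matches with probability tending to one. Given the matching dates, the outcomes at $L\setminus S$ in these games are independent draws from pools of size at least $n/2$. With probability $1-O(N^2/n)$ they differ from each other and from the outcomes of $\Gamma_t$, which are themselves distinct.

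On this event, condition on all games and on $\xi(z_\ell)$ for $\ell\in S$. The $N$ leaves reached are then independent, and each has the law of the leaf reached in the reference game given $\xi_S$. The error in $\hat m_{S,\ell}$ as an estimate of the corresponding conditional probability has variance at most $1/(4N)$. The errors are bounded, so letting $\varepsilon\to0$ shows that they tend to zero in mean square.

By (3), $U_{t,a}-1/2-\sum_{|S|\le k}\Phi_S\to0$ in mean square, where $\Phi_S$ is evaluated at the utilities of $\Gamma_t$. Orthogonality gives $R_t\to F_h(k)$.

**Part C.** The upper bound is in Proposition 1. Section 7.4.1 shows that $\varphi(1)=1$ and $\varphi'(1)=\mu$. The mean of $F_h$ is therefore $p_h'(1)=\mu^h-\psi(1)^h\le\mu^h$, and Markov's inequality gives the lower bound.

The polynomials $\varphi$ and $\psi$ have degrees $A$ and $A-1$, with leading coefficients
$$\gamma_\varphi=A\int_0^1(x-x^2)^{A-1}dx,\qquad\gamma_\psi=A\iint(\min\{x,y\}-xy)^{A-1}dx\,dy.$$
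For distinct $x,y\in(0,1)$ we have $0<\min\{x,y\}-xy<x-x^2$. Hence $0<\gamma_\psi<\gamma_\varphi$.

The polynomial $q_h$ has degree $A^h$ and a positive leading coefficient $b_h$. By induction, the product in (2) has degree $A^h-1$ and leading coefficient $b_h(\gamma_\psi/\gamma_\varphi)^h$. The coefficient of $\rho^{A^h}$ in $p_h$ is thus $b_h[1-(\gamma_\psi/\gamma_\varphi)^h]>0$. So $p_h$ has degree exactly $A^h$. ∎

#### *7.3.2. Proof of Theorems 2 and 4*

The argument for Theorem 1A also gives the forecasting bound of Theorem 4. We prove Theorem 2A and 2B with $\Lambda$ in place of $\mu^h$, which gives the rest of Theorem 4.

**Part A.** We may assume $\Lambda>1$, as the bound is otherwise trivial. Apply Proposition 3 and put $m=\lceil k\sqrt\Lambda\rceil$. Then $\max\{2,k\}\le m\le2k\sqrt\Lambda$. Take $y$ as in (5). Since $|g_a-g_b|\le1$,
$$\mathbb E\,g_{c(x)}(x)\le\mathbb P\{c(x)\ne c(y)\}+\mathbb E\,g_{c(y)}(x).$$
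The choice $c$ is determined by the indicators $\mathbf 1\{Q_a-Q_b\ge0\}$ for $a<b$. Conditioning on the polynomials and using (5), the first term is at most $4A(A-1)k/\sqrt m$.

Let $\bar g_a(y)$ be the mean of $g_a(x)$ given $y$ and the arrays. The second term is
$$\mathbb E\,\bar g_{c(y)}(y)\le\Big(\sum_a\mathbb E\,\bar g_a(y)^2\Big)^{1/2}.$$
Now $\mathbb E\,\bar g_a(y)^2=\mathbb E[g_a(x)g_a(x')]$, where $x$ and $x'$ are conditionally independent copies given $y$. Their bits differ independently with probability $(2/m)(1-1/m)\ge1/m$. Reversing a bit replaces the hidden utilities at that leaf by an independent draw. By (4), Proposition 3(i) and the monotonicity of $p$,
$$\mathbb E\,\bar g_a(y)^2\le \frac{p(1-1/m)}{12}+o(1)\le\frac{m}{12\Lambda}+o(1).$$
Consequently
$$\limsup_t\pi_t-\frac12\le\frac{4A(A-1)k}{\sqrt m}+\sqrt{\frac{Am}{12\Lambda}}\le\Big(4A(A-1)+\sqrt{A/6}\Big)\frac{\sqrt k}{\Lambda^{1/4}}.$$
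The constant is at most $4A^2$, and $k\le r\alpha$. This proves Part A.

Kane (2014) proves the Sensitivity Bound with $\sqrt m(\log m)^{O(k\log k)}2^{O(k^2\log k)}$ in place of $8k\sqrt m$. With that bound too, both terms vanish as $\Lambda\to\infty$ for fixed $k$.

**Part B.** We may assume $\theta=r\alpha/\Lambda<1$. Put $d=\lceil\theta^{-1/2}\rceil\le2\theta^{-1/2}$. For $y\in[0,1]^A$ let $B(y)=\mathbb E\,\sigma(Y/d)$, where the $Y_a$ are independent binomial variables with parameters $(d,y_a)$. This Bernstein polynomial has degree at most $Ad$, takes probability vectors as values, and satisfies
$$\|B(y)-\sigma(y)\|_1\le\lambda\sqrt{A/(4d)}.$$
Each $B_a(U_{t,1},\dots,U_{t,A})$ lies in the span of the products of at most $Ad$ cue coordinates. That space is $\mathcal F_t$-measurable and has dimension $O(n^{r\alpha Ad})$. Let $\Pi_t$ project onto it. Since $|f_a|\le1/2$ and $\sum_aB_a^2\le1$, the Cauchy–Schwarz inequality gives
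$$\pi_t-\frac12=\mathbb E\sum_a\langle\sigma_a(U_t),f_a\rangle\le\frac\lambda4\sqrt{\frac Ad}+\Big(\sum_a\mathbb E\|\Pi_tf_a\|^2\Big)^{1/2}.$$
The first term is at most $A\lambda\theta^{1/4}$. By Proposition 1,
$$F(\lfloor r\alpha Ad\rfloor)\le2eAd\theta\le4eA\sqrt\theta.$$
By Proposition 2, the limit superior of the second term is then at most $A\sqrt{e/3}\,\theta^{1/4}\le A\theta^{1/4}$.

**Part C.** Let the type of Theorem 1B choose greedily. Her loss relative to the best move is at most $2\max_a|U_{t,a}-V_a|$. Its expectation is at most $2\sqrt{A(1-R_t)/12}$. By Theorem 1, $\lim_t(1-R_t)\le\mu^h/\lceil\alpha\rceil\le\mu^h/\alpha$. ∎

#### *7.3.3. Proof of Theorem 3*

By Proposition 3,
$$\frac A{A+1}-\pi_t=\mathbb E\Big[\max_ag_a(x)-g_{c(x)}(x)\Big]+o(1).\tag{6}$$
We exhibit a set of arrays of positive measure on which $c$ must make a costly mistake.

Put $M=2^{\lfloor I/2\rfloor}$. Use the identities
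$$b\oplus b'=(b\wedge\neg b')\vee(\neg b\wedge b'),\qquad \neg(b\oplus b')=(b\wedge b')\vee(\neg b\wedge\neg b').$$
Applied recursively, they express the parity of $M$ bits by a complete binary formula of depth $2\lfloor I/2\rfloor$. Its levels alternate between OR and AND, with OR at the root and AND at the bottom. Each input is a bit or its negation.

Embed this formula in the game tree using moves 1 and 2. If $I$ is odd, player 2 represents no gate and only her first move is used. Every leaf outside the embedded formula gives all players $.1$. At each bottom gate, call the leaf after move 1 a *yes-leaf* and the leaf after move 2 a *no-leaf*. Assign the remaining utilities as follows.

- Player $I$ values a yes-leaf $\ell$ at $.7$ if $x_\ell=1$ and at $.3$ otherwise. She values a no-leaf $\ell$ at $.5$ if $x_\ell=1$ and at $.9$ otherwise. She thus selects the yes-leaf exactly when both bits are 1.
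- An intermediate player at an AND level values yes-leaves at $.3$ and no-leaves at $.7$. Every other intermediate player has the reverse values.
- Player 1 values yes-leaves at $.9$ and no-leaves at $.5$ after her first move. She values them at $.3$ and $.7$, respectively, after her second.

By induction, play from a gate below the root ends at a yes-leaf exactly when that gate is true. Move 1 is therefore optimal when the formula is true, and move 2 is optimal otherwise. This remains so if each entry of the arrays changes by less than $.05$, and every other move then loses at least $.1$. Let $\kappa>0$ be the uniform measure of this set of arrays.

For $b\in\{0,1\}^M$, let $x(b)$ give each input its value under $b$, with zeros at the unused leaves. The polynomial $G(b)=Q_1(x(b))-Q_2(x(b))$ has degree at most $k<M$. Hence
$$\sum_b(-1)^{b_1+\dots+b_M}G(b)=0.$$
If $c$ were optimal at every $x(b)$, then $G$ would be nonnegative at odd $b$ and negative at even $b$. The sum would be negative. So $c$ errs at some point of $\{0,1\}^T$, and (6) gives the theorem with $\delta=2^{-T}\kappa/10$. ∎

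### 7.4. Proofs of the Auxiliary Results

#### *7.4.1. Proof of Proposition 1*

**Part 1: the recursion.** Consider the standard case and the two copies of the game in (4). At a node $\nu$ stages from the end, let $q_\nu$ be the probability that both copies reach the same leaf and that this leaf was kept. Let $d_\nu$ be the probability that they reach the same leaf and that it was redrawn. Thus $q_0=\rho$ and $d_0=1-\rho$.

Now take a node one stage higher. Its $A$ subtrees are independent. The leaves reached in them do not depend on the mover's utilities, since she does not move again. For a given subtree, her utilities in the two copies are equal if the same kept leaf is reached, and are independent otherwise. Their joint distribution function is therefore
$$q_\nu\min\{x,y\}+(1-q_\nu)xy.$$
A subtree that offers her $x$ in one copy and $y$ in the other is chosen in both with probability equal to this expression raised to the power $A-1$.

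For a common kept leaf, $x=y$ is uniform. For a common redrawn leaf, $x$ and $y$ are independent and uniform. Summing over the subtrees gives
$$q_{\nu+1}=\varphi(q_\nu),\qquad d_{\nu+1}=d_\nu\psi(q_\nu).$$
By (4), $p=q_h+d_h=p_h$.

**Part 2: an inequality for $\varphi$.** Let $Y$ have density $A(1-y)^{A-1}$ on $[0,1]$, so that $\mathbb EY=1/(A+1)$. Substituting $x=1-y$ gives
$$\varphi(q)=q\,\mathbb E\big[(1-Y+qY)^{A-1}\big].$$
Thus $\varphi$ is the generating function of $1+\mathrm{Binomial}(A-1,Y)$, which has mean $\mu$.

For $\zeta\ge0$ let $H=\mathbb Ee^{-\zeta Y}$. Integrating by parts, and using the fact that two decreasing functions of $Y$ have nonnegative covariance,
$$H=1-\frac\zeta A\,\mathbb E\big[(1-Y)e^{-\zeta Y}\big]\le1-\frac{\zeta H}{A+1}.$$
Take $\zeta=(A-1)(1-q)$. Then $\varphi(q)\le qH\le q/[1+(\mu-1)(1-q)]$. Equivalently,
$$\frac1{\varphi(q)}-1\ge\mu\Big(\frac1q-1\Big)\qquad(0<q\le1).\tag{7}$$

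**Part 3: the bounds.** Put $\rho=1-1/m$. In the standard case, (7) gives $q_h\le(m-1)\mu^{-h}$. Also $\psi$ is increasing on $[0,1]$, with $\psi(1)=2/(A+1)\le1/\mu$. Hence $d_h\le\mu^{-h}$ and $p(\rho)\le m\mu^{-h}$.

In the stranger case the two copies agree at all stages after $j$. At a node of player $j$ they reach the same leaf with probability $p_1(\rho)$, by Part 1. At each of the stages $j-1,\dots,2$, the mover's utilities for a subtree are equal if the same leaf is reached and independent otherwise. Each such stage therefore applies $\varphi$ to the probability of agreement.

The function $p_1$ is convex, with $p_1(0)=1/A$ and $p_1(1)=1$. So $1-p_1(\rho)\ge1/(2m)$. Applying (7) $j-2$ times gives $p(\rho)\le2m/\mu^{j-2}$.

Finally, in either case and for $k\ge1$, take $m=k+1$ to obtain
$$F(k)\le\rho^{-k}p(\rho)\le e(k+1)/\Lambda.$$
For $k=0$ use $F(0)\le p(1/2)\le2/\Lambda$. ∎

#### *7.4.2. Proof of Proposition 2*

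Put $k=\lfloor\beta\rfloor$. On games whose outcomes are distinct, let $f^{\rm lo}$ and $f^{\rm hi}$ be the sums of $\Phi_S$ over $|S|\le k$ and $|S|>k$, evaluated at the utilities of the game. Set both to zero on the other games, which form a fraction $O(1/n)$. Then
$$\mathbb E\|f_a-f^{\rm lo}-f^{\rm hi}\|^2\to0,\qquad12\,\mathbb E\|f^{\rm lo}\|^2\to F(k).$$
Projections do not increase norms, so it suffices to show that $\mathbb E\|\Pi_tf^{\rm hi}\|^2\to0$.

Let $C(\Gamma,\Gamma')=\mathbb E[f^{\rm hi}(\Gamma)f^{\rm hi}(\Gamma')\mid\mathcal F_t]$. This kernel is symmetric and bounded uniformly in $t$. A product $\Phi_S(\Gamma)\Phi_{S'}(\Gamma')$ has conditional mean zero unless the set of outcomes of $\Gamma$ at $S$ equals that of $\Gamma'$ at $S'$. Otherwise some $\xi(z)$ enters only one factor, and that factor integrates to zero in it.

Hence $C$ vanishes unless the two games share at least $k+1$ outcomes. For any $\Gamma$, the fraction of such $\Gamma'$ is at most $\binom T{k+1}(T/n)^{k+1}$.

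Let $v$ be an $\mathcal F_t$-measurable function of norm one. Using $2|v(\Gamma)v(\Gamma')|\le v(\Gamma)^2+v(\Gamma')^2$,
$$\mathbb E\big[\langle v,f^{\rm hi}\rangle^2\mid\mathcal F_t\big]\le n^{-2T}\sum_{\Gamma,\Gamma'}v(\Gamma)^2\,|C(\Gamma,\Gamma')|=O(n^{-k-1}).$$
Summing over an orthonormal basis of the space gives $\mathbb E\|\Pi_tf^{\rm hi}\|^2=O(n^{\beta-k-1})\to0$. ∎

#### *7.4.3. Proof of Proposition 3*

A function of at most $k$ bits is a polynomial of degree at most $k$. It suffices to introduce the bits $x$ so that, on an event of probability tending to one that does not involve $x$, each term of (1) depends on at most $k$ of them. On that event we take $Q_a(x)=U_{t,a}$. Off it we take $Q_a=0$.

**Episodic types.** Write $\Gamma_t=(z_\ell)$. Consider the event that the $z_\ell$ are distinct and that no past game contains more than $\lfloor\alpha\rfloor$ of them. It depends only on the games, and it fails with probability
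$$O(1/n)+O\big(t\,n^{-\lfloor\alpha\rfloor-1}\big)\to0.\tag{8}$$
Put $\eta_\ell=\eta(z_\ell)$, and draw $\xi^0,\xi^1$ and $x$ independently and uniformly. On the event, generate the hidden utilities of $z_\ell$ as $\xi_\ell^{x_\ell}$. This leaves the law of the model unchanged, and it gives (i).

Hold everything except $x$ fixed. The cues do not depend on $x$. The strength $w_{t,a,D}$ depends on $x_\ell$ only if $z_\ell$ occurs in a game of $D$, and so it depends on at most $r\lfloor\alpha\rfloor$ bits. Since $V_a=1/2+g_a(x)$ on the event, (ii) follows.

**Neutral types.** Here we hold the past fixed and vary the present game. List $Z_t$ in order of $u^1$ and divide the list into consecutive pairs. If $n$ is odd, the last outcome is its own partner. Draw the $z_\ell^0$ independently and uniformly from $Z_t$, and let $z_\ell^1$ be the partner of $z_\ell^0$. The partner map is a bijection, so $\Gamma(x)=(z_\ell^{x_\ell})$ is a uniform game independent of the past and the utilities. We take it to be $\Gamma_t$.

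Put $\eta_\ell=u^1(z_\ell^0)$ and $\xi_\ell^b=\xi(z_\ell^b)$. Given that the $z_\ell^0$ are distinct, $\eta$ is uniform. The pairing depends only on $u^1$. So, given $u^1$ and $2T$ distinct outcomes $z_\ell^b$, the arrays $\xi^0,\xi^1$ are independent and uniform. Distinctness fails with probability $O(1/n)$, which proves (i).

Consider the event that the $2T$ outcomes are distinct and that no past game meets more than $\lfloor\alpha\rfloor$ of the $T$ selected pairs. The pairs met by one past game contain at most $2T$ outcomes, so the estimate (8) applies again.

The strengths do not depend on $x$. Suppose the pair at leaf $\ell$ does not meet the games of $D$. No outcome in $Z_t$ lies between its two members in player 1's ranking. On the event, reversing $x_\ell$ therefore leaves unchanged the ranking on which $s_{t,a,D}$ depends. Each cue thus depends on at most $r\lfloor\alpha\rfloor$ bits.

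Finally, on the event,
$$\big|V_a(\Gamma(x))-\tfrac12-g_a(x)\big|\le\max_\ell\big|u^1(z_\ell^1)-u^1(z_\ell^0)\big|.$$
The utility gaps within all the pairs of $Z_t$ sum to at most one, so the right side has expectation at most $2T/n$. This proves (ii). ∎
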